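# Exact regularity bounds for convex optimal control problems with nonsmooth Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-independent convex problems of Bolza are studied under the growth conditions of Rockafellar and Wolenski, with no smoothness required of the Hamiltonian. A scalar function built from second differences of the Hamiltonian bounds the Lipschitz constant of the gradient of the value function in terms of that of the terminal cost. The bound is unchanged when infinitesimal rigid motions are added to the dynamics and linear terms to the running cost. Whenever it exceeds the terminal constant, it is shown to be the exact worst case over terminal costs and piecewise constant perturbations of this kind. Lipschitz differentiability is inherited, uniformly over constant perturbations, if and only if the scalar function is finite at one point. For Hamiltonians with Lipschitz gradients, explicit constants smaller than Goebel's are obtained, and they are best possible in every dimension $n\ge2$. Dual results hold for strong convexity. General moduli of smoothness and piecewise linear-quadratic Hamiltonians are also treated.

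**Key words.** optimal control, convex value function, Lipschitz gradient, strong convexity, saddle function, sharp constant

**AMS subject classifications.** 49N60, 49N15, 49N10, 35F21

## 1. Introduction

Let $g:\mathbb R^n\to(-\infty,\infty]$ and $L:\mathbb R^{2n}\to(-\infty,\infty]$ be convex. The problem of Bolza with these costs has the *value function*

$$V(\tau,\xi)=\inf\Big\{\int_\tau^T L(x(s),\dot x(s))\,ds+g(x(T))\ \Big|\ x(\tau)=\xi\Big\},\tag{1}$$

where $x(\cdot)$ is absolutely continuous, and the *Hamiltonian*

$$H(x,y)=\sup_v\{y\cdot v-L(x,v)\}.$$

Write $V_t=V(T-t,\cdot)$. We call a convex function *$\gamma$-smooth* if it is finite and has a $\gamma$-Lipschitz gradient. We call $f$ *$\delta$-convex* if $f-\frac\delta2|\cdot|^2$ is convex. The growth conditions of Assumption 3.1 are in force throughout.

Goebel [7, Theorem 3.6] proved that if $\nabla H$ is $K$-Lipschitz and $g$ is $\gamma$-smooth, then $V_t$ is smooth with constant

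$$\sinh(\operatorname{arsinh}\gamma+2Kt),\tag{2}$$

together with a dual statement on strong convexity. We weaken the hypothesis on $H$, lower the constant, and prove converses to both improvements.

Section 2 introduces the least number $\omega(\lambda)\in[0,\infty]$ for which all the functions $x\mapsto H(x,y-\lambda x)+\frac12\omega(\lambda)|x|^2$ are convex. It can be finite for nondifferentiable $H$. When $H$ is piecewise linear-quadratic, differentiability in $x$ alone is necessary and sufficient for $H$ and all its affine perturbations to propagate Lipschitz gradients.

In section 3 we show that if $\omega(\lambda)<\infty$ for *one* $\lambda>0$ and $g$ is $\gamma$-smooth with $\gamma>0$, then $V_t$ is smooth with the finite constant

$$\Gamma(t,\gamma)=\sup\Big\{M\ge\gamma\ \Big|\ \int_\gamma^M\frac{d\lambda}{\omega(\lambda)}\le t\Big\},\tag{3}$$

where $1/0=\infty$ and $1/\infty=0$. Suppose in particular that $H+\frac K2|\cdot|^2$ is convex, which is one half of Goebel's hypothesis. Then (2) can be replaced by $\Phi(Kt,\gamma)$, where, with $s_0=\frac\pi4-\arctan\gamma$,

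$$\Phi(s,\gamma)=\begin{cases}\gamma e^{2s},&\gamma\ge1,\\ \tan(\arctan\gamma+s),&\gamma<1,\ s\le s_0,\\ e^{2(s-s_0)},&\gamma<1,\ s\ge s_0.\end{cases}\tag{4}$$

Section 4 contains the main results, which are the converses. The function $\omega$ does not change when $L$ is replaced by

$$L(x,v-Ax-b)+a\cdot x,\qquad a,b\in\mathbb R^n,\quad A^\top=-A.\tag{5}$$

Theorem 4.4 shows that, for *each* $H$ with $\omega(\gamma)>0$, the number (3) is exactly the worst Lipschitz constant of $\nabla V_t$ over $\gamma$-smooth $g$ and piecewise constant $(a,b,A)$. If $\omega\equiv\infty$, then constant $(a,b,A)$ already rule out any finite bound, at every $t>0$. Thus the hypothesis on $\omega$ is necessary and sufficient for a bound that is uniform over (5). Example 4.6 shows that the perturbations cannot be omitted from this statement. Finally, Theorem 4.7 shows that (4) is the best constant under Goebel's own hypotheses, with no perturbations, if $n\ge2$ or $\gamma\ge1$. We do not determine that best constant when $n=1$ and $\gamma<1$.

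Several earlier works are related to the sufficiency part. Lipschitz differentiability for convex problems with smooth data follows from semiconcavity theory; see Cannarsa and Sinestrari [5]. Bansil and Mészáros [3] used the shear $H(x,y-\lambda x)$ to reveal hidden convexity for $C^2$ Hamiltonians with bounded second derivatives. Cannarsa, Frankowska, and Scarinci [4] propagated one-sided second-order expansions along characteristics. Preservation of convexity by viscosity solutions was studied by Giga, Goto, Ishii, and Sato [6], and Lions and Musiela [9] gave necessary and sufficient conditions for it in parabolic equations.

The closest result is that of Lin and Liu [8, Theorem 1.3], which builds on Alvarez, Lasry, and Lions [1]. They propagate convexity constants through a scalar differential inequality, whose rate is of the same type as the dual rate $\nu$ below. They treat Neumann problems on bounded domains, with Hamiltonians that are uniformly continuous, but not necessarily convex, in the gradient, and with a rate that is finite at every slope. The form of our upper estimate is therefore not new. What is added here is the reduction to a single slope, the general moduli, the sharp constants, and the converse theorems.

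Section 5 holds the arguments that rely on saddle function theory. The main one uses a partial conjugate of $H$ to turn one large second difference into an expanding rest point of a perturbed problem.

## 2. Curvature rates and piecewise linear-quadratic control

The Hamiltonian is finite, concave in $x$, and convex in $y$. Signs are simpler for the convex-concave function

$$G(x,p)=-H(x,-p)=\inf_v\{L(x,v)+p\cdot v\}.$$

For $\lambda>0$, let $\omega(\lambda),\nu(\lambda)\in[0,\infty]$ be the least constants such that

$$-\nu(\lambda)|h|^2\le G(x+h,p+\lambda h)+G(x-h,p-\lambda h)-2G(x,p)\le\omega(\lambda)|h|^2\tag{6}$$

for all $x,p$ and $h\ne0$. This is the function $\omega$ of the introduction. Put $m(\lambda)=\omega(\lambda)/\lambda$.

**Lemma 2.1** (monotonicity of the rate). *The function $m$ is nonincreasing and lower semicontinuous. Consequently, for $t,\gamma>0$:*

(a) *if $\omega(\lambda)<\infty$, then $\Gamma(t,\gamma)\le\max\{\gamma,\lambda\}e^{m(\lambda)t}$;*

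(b) *if $\omega\equiv\infty$, then $\Gamma(t,\gamma)=\infty$;*

(c) *$\Gamma(t,\gamma)>\gamma$ if and only if $\omega(\gamma)>0$.*

*Proof.* For fixed $x,p,h$, the middle term of (6) is continuous and concave in $\lambda$, and nonnegative at $\lambda=0$. Its quotient by $\lambda|h|^2$ is therefore nonincreasing on $(0,\infty)$. The function $m$ is the supremum of these quotients and $0$. Statements (a)–(c) now follow from (3). ∎

*Example 2.2* (semiconvex Hamiltonians). If $H+\frac K2|\cdot|^2$ is convex, then $\omega(\lambda)\le K(1+\lambda^2)$. Lemma 2.1 improves this for $\lambda>1$, giving

$$\omega(\lambda)\le Kf_0(\lambda),\qquad f_0(\lambda)=\begin{cases}1+\lambda^2,&\lambda\le1,\\2\lambda,&\lambda\ge1.\end{cases}\tag{7}$$

The function $\Phi(\cdot,\gamma)$ in (4) is the solution of $\lambda'=f_0(\lambda)$, $\lambda(0)=\gamma$.

*Example 2.3* (unbounded second derivatives). Let $n=1$, $z=(x,y)$, and $\ell(z)=\frac12\log(1+|z|^{-2})$. For a quadratic form $Q$, the function $Q\ell$, extended by zero at the origin, is $C^1$ with bounded gradient. Off the origin, its Hessian differs from $\ell\nabla^2Q$ by a matrix of norm at most some constant $C$. Set $H=Q\ell+\frac C2(y^2-x^2)$. Both choices of $Q$ below make $H$ concave-convex.

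If $Q=\frac12(y^2-x^2)$, then $H_{xx}$ and $H_{yy}$ are unbounded, but $\omega(1)$ and $\nu(1)$ are finite. If $Q=xy$, then $H_{xx}$ and $H_{yy}$ are bounded, but the second derivative in the direction $(1,-\lambda)$ is $-2\lambda\ell+O(1)$, so $\omega\equiv\infty$.

A finite function is *piecewise linear-quadratic* if the space is a finite union of polyhedra on each of which it agrees with a polynomial of degree at most two. The next result is proved in section 5.

**Theorem 2.4** (piecewise linear-quadratic Hamiltonians). *If $H$ is piecewise linear-quadratic, the following are equivalent:*

(a) *$H(\cdot,y)$ is differentiable for every $y$;*

(b) *$H+\frac K2|\cdot|^2$ is convex for some $K$;*

(c) *for all $a,b$, the value functions $V_t$ for the Lagrangian $L(x,v-b)+a\cdot x$ have Lipschitz gradients whenever $g$ does.*

*If* (a) *fails, there are $a$, $b$, and a linear $g$ for which no $V_t$ with $t>0$ has a Lipschitz gradient.*

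The extended linear-quadratic problems of [7, section 2] have $H(x,y)=y\cdot A_0x+J^*(B^\top y,Cx)$, where

$$J^*(y',x')=\sup_{u\in U}\inf_{w\in Z}\big\{u\cdot(y'-c)-\tfrac12u\cdot Pu+w\cdot(x'+Du-q)+\tfrac12w\cdot Qw\big\}.$$

Here $P,Q$ are symmetric positive semidefinite and $U,Z$ are nonempty polyhedra. When $J^*$ is finite, it is piecewise linear-quadratic and its subgradients are the saddle points of this expression [7, sections 2 and 5]. Let $U_0$ be the lineality space of $U$.

**Corollary 2.5.** *If $J^*$ is finite and $\ker Q\cap(DU_0)^\perp=\{0\}$, then $V_t$ has a Lipschitz gradient whenever $g$ does.*

*Proof.* The saddle points form a product set. Let $(u,w_1)$ and $(u,w_2)$ be two of them. Both $w_i$ minimize the same convex quadratic on $Z$, so $Q(w_1-w_2)=0$. Both vectors $y'-c-Pu+D^\top w_i$ are orthogonal to $U_0$, so $w_1-w_2\perp DU_0$. Hence $w_1=w_2$. Thus $J^*$ is differentiable in $x'$, and Theorem 2.4 applies. ∎

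The route through [7, Theorem 2.4] requires a second condition of the same kind on $P$.

## 3. Smoothness and strong convexity of the value function

We work in the framework of Rockafellar and Wolenski [12], as does [7].

*Assumption 3.1* (convexity and growth). There are a constant $c$ and a proper, nondecreasing, superlinear function $\theta$ on $[0,\infty)$ such that:

(A1) $g$ and $L$ are proper, lower semicontinuous, and convex;

(A2) for every $x$ there is $v$ with $L(x,v)<\infty$ and $|v|\le c(1+|x|)$;

(A3) $L(x,v)\ge\theta(\max\{0,|v|-c|x|\})-c|x|$ for all $x,v$.

Reversing time in (1) gives

$$V_t(\xi)=(S_tg)(\xi):=\inf\Big\{g(x(0))+\int_0^tL(x,-\dot x)\,ds\ \Big|\ x(t)=\xi\Big\},$$

and the operators $S_t$ form a semigroup. Let $\partial G=\partial_xG\times\partial_pG$ be the product of the convex subdifferential in $x$ and the concave superdifferential in $p$. A *characteristic* is an absolutely continuous pair $(x(\cdot),p(\cdot))$ with

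$$(\dot p,-\dot x)\in\partial G(x,p)\quad\text{a.e.}$$

The mapping $\partial G$ is upper semicontinuous and locally bounded, with nonempty compact convex values [10, section 35]. Hence a locally Lipschitz characteristic issues from every point, and it can be continued as long as it stays bounded [2, Chapter 2].

We use the following results from [12, Theorems 2.1, 2.3, 2.4, and 5.1].

**Theorem 3.2** (Rockafellar and Wolenski).

(a) *A function $H$ is the Hamiltonian of some $L$ satisfying Assumption 3.1 if and only if it is finite, concave-convex, and*
$$-\psi_1(x)-c(1+|x|)|y|\le H(x,y)\le\psi_2(y)+c(1+|y|)|x|$$
*for a constant $c$ and finite convex functions $\psi_1,\psi_2$.*

(b) *Each $V_t$ is proper, lower semicontinuous, and convex. The graph of $\partial V_t$ consists of the endpoints of the characteristics on $[0,t]$ that start in $\operatorname{gph}\partial g$.*

(c) *The conjugate $V_t^*$ is the value function determined by $g^*$ and $G^\sharp(p,x)=-G(x,p)$.*

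The inequalities in (a) hold whenever the partial subgradients of a finite concave-convex $H$ grow at most linearly. This covers Example 2.3, the piecewise linear-quadratic case, and the construction in Theorem 4.7.

By (6), the rates of $G^\sharp$ are

$$\nu^\sharp(1/\lambda)=\omega(\lambda)/\lambda^2,\qquad\omega^\sharp(1/\lambda)=\nu(\lambda)/\lambda^2.\tag{8}$$

A *constant perturbation* is the replacement of $L$ by (5), that is, of $G$ by

$$G(x,p)+a\cdot x+p\cdot(Ax+b),\qquad A^\top=-A.$$

It preserves Assumption 3.1, by Theorem 3.2(a). It preserves $\omega$ and $\nu$, because $h\cdot Ah=0$. It also induces a perturbation of the same form on $G^\sharp$. In a *switched perturbation*, $(a,b,A)$ is piecewise constant in time with finitely many pieces. The value function is then obtained by composing the corresponding operators $S$.

The *remainder* of $G$ at $(x,p)$ for $(\xi,v)\in\partial G(x,p)$ is

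$$R(h,k)=G(x+h,p+k)-G(x,p)-\xi\cdot h-v\cdot k.$$

It is convex-concave, with $R(h,0)\ge0\ge R(0,k)$. Therefore

$$R(\alpha h,\sigma k)\ge\alpha\sigma R(h,k)\qquad\text{for }\alpha\ge1,\ 0\le\sigma\le1.\tag{9}$$

**Lemma 3.3.** *If $\kappa\ge0$ and $\nu(\lambda)\le2\kappa\lambda$, then every remainder satisfies $R(h,\sigma h)\ge-\kappa\sigma|h|^2$ for all $h$ and all $\sigma\in[0,\lambda]$.*

The proof is in section 5. The next lemma is the classical verification argument, centered on a characteristic.

**Lemma 3.4** (comparison along a characteristic). *Let $(x(\cdot),p(\cdot))$ be a characteristic on $[0,t]$ with $g(x(0))$ finite. Let $R_s$ be the remainder at $(x(s),p(s))$ for $(\dot p(s),-\dot x(s))$. Suppose that $\varphi\in C^1([0,t]\times\mathbb R^n)$ satisfies $\varphi(s,0)=0$ and, for all $h$ and almost all $s$,*

$$\partial_s\varphi(s,h)\le R_s(h,\nabla_h\varphi(s,h)),\qquad g(x(0)+h)\ge g(x(0))+p(0)\cdot h+\varphi(0,h).$$

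*Then*

$$V_t(x(t))=g(x(0))+\int_0^t\big(G(x,p)+p\cdot\dot x\big)\,ds,\tag{10}$$

*and $V_t(x(t)+h)\ge V_t(x(t))+p(t)\cdot h+\varphi(t,h)$ for all $h$.*

*Proof.* We have $L(x,v)=\sup_p\{G(x,p)-p\cdot v\}$, and the supremum is attained at $p$ when $v\in\partial_pG(x,p)$. So $L(x,-\dot x)=G(x,p)+p\cdot\dot x$ along the characteristic, and the right side of (10) is the cost of $x(\cdot)$.

For another arc $x(\cdot)+h(\cdot)$, use $p+k$ in the supremum. This gives, for almost all $s$ and all $k$,

$$L(x+h,-\dot x-\dot h)-L(x,-\dot x)-\frac d{ds}(p\cdot h)\ge R_s(h,k)+k\cdot\dot h.\tag{11}$$

With $k=\nabla_h\varphi(s,h(s))$, the right side is at least $\frac d{ds}\varphi(s,h(s))$. Integrate and use the hypothesis on $g$. The cost of $x+h$ exceeds that of $x$ by at least $p(t)\cdot h(t)+\varphi(t,h(t))$, which proves both assertions. ∎

Say that a proper, lower semicontinuous, convex $f$ has *upper modulus* $\rho$ if

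$$f(x+h)\le f(x)+p\cdot h+\rho(|h|)\quad\text{for all }(x,p)\in\operatorname{gph}\partial f\text{ and all }h.$$

Say that it has *lower modulus* $\rho$ if the reverse inequality holds. Upper modulus $\gamma r^2/2$ is equivalent to $\gamma$-smoothness, and lower modulus $\delta r^2/2$ to $\delta$-convexity. Also, $f$ is $\gamma$-smooth if and only if $f^*$ is $\gamma^{-1}$-convex [11, 12.59 and 12.60].

**Theorem 3.5** (propagation of moduli). *Let $\lambda>0$, $\kappa\ge0$, and $\rho\in C^1[0,\infty)$ with $\rho(0)=\rho'(0)=0$.*

(a) *Suppose that $\omega(\lambda)\le2\kappa\lambda$, that $\rho'$ is strictly increasing, and that $\rho'(r)\ge\lambda r$. If $g$ has upper modulus $\rho$, then $V_t$ has upper modulus $r\mapsto\rho(e^{\kappa t}r)$.*

(b) *Suppose that $\nu(\lambda)\le2\kappa\lambda$ and $0\le\rho'(r)\le\lambda r$. If $g$ has lower modulus $\rho$, then $V_t$ has lower modulus $r\mapsto\rho(e^{-\kappa t}r)$.*

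*Proof.* For (b), take $\varphi(s,h)=\rho(e^{-\kappa s}|h|)$. Then $\nabla_h\varphi=\sigma h$ for some $\sigma=\sigma(s,h)\in[0,\lambda]$, and $\partial_s\varphi=-\kappa\sigma|h|^2$. By Lemma 3.3, the hypotheses of Lemma 3.4 hold along every characteristic that starts in $\operatorname{gph}\partial g$. By Theorem 3.2(b), these characteristics reach every point of $\operatorname{gph}\partial V_t$.

For (a), let $\rho^*(s)=\sup_{r\ge0}\{rs-\rho(r)\}$. Its derivative is the inverse of $\rho'$, so $0\le(\rho^*)'(s)\le s/\lambda$. Taking conjugates in the defining inequality shows that $f$ has upper modulus $\rho$ exactly when $f^*$ has lower modulus $\rho^*$. By (8), $\nu^\sharp(1/\lambda)\le2\kappa/\lambda$. Part (b) and Theorem 3.2(c) then give $V_t^*$ the lower modulus $\rho^*(e^{-\kappa t}\,\cdot)$. Conjugating again proves (a). ∎

For instance, let $\omega(\lambda)<\infty$ and let $\nabla g$ be globally Hölder continuous with exponent $\alpha\in(0,1]$. Then (a) applies with $\rho(r)=Cr^{1+\alpha}+\lambda r^2/2$. An increasing upper modulus $\rho$ gives $|\nabla f(x+h)-\nabla f(x)|\le\rho(2|h|)/|h|$, so $\nabla V_t$ is locally Hölder continuous with the same exponent.

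The counterpart of (3) for strong convexity is

$$\Theta(t,\delta)=\inf\Big\{\mu\in(0,\delta]\ \Big|\ \int_\mu^\delta\frac{d\lambda}{\nu(\lambda)}\le t\Big\}=\frac1{\Gamma^\sharp(t,1/\delta)}.\tag{12}$$

Here $\Gamma^\sharp$ is (3) for $G^\sharp$, and the second equality follows from (8).

**Theorem 3.6** (Lipschitz gradient and strong convexity). *Let $t,\gamma,\delta>0$. The following hold for the given problem and for each of its switched perturbations.*

(a) *If $\omega\not\equiv\infty$ and $g$ is $\gamma$-smooth, then $\Gamma(t,\gamma)<\infty$ and $V_t$ is $\Gamma(t,\gamma)$-smooth.*

(b) *If $\nu\not\equiv\infty$ and $g$ is $\delta$-convex, then $\Theta(t,\delta)>0$ and $V_t$ is $\Theta(t,\delta)$-convex.*

*Proof.* Finiteness of $\Gamma$ is Lemma 2.1(a). If $m(\lambda)<\infty$, apply Theorem 3.5(a) with quadratic moduli on each piece of the perturbation. This shows that an evolution of total duration $s$ takes $\lambda$-smooth functions to $\lambda e^{m(\lambda)s}$-smooth ones.

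Let $M>\Gamma(t,\gamma)$, so that $\int_\gamma^M m(\lambda)^{-1}\,d\log\lambda>t$. Since $1/m$ is nondecreasing, some lower Riemann sum also exceeds $t$. That is, there is a partition $\gamma=\lambda_0<\dots<\lambda_N=M$ with

$$\sum_{j=1}^N s_j>t,\qquad s_j=\frac{\log(\lambda_j/\lambda_{j-1})}{m(\lambda_{j-1})}\in[0,\infty].$$

An evolution of duration at most $s_j$ takes $\lambda_{j-1}$-smooth functions to $\lambda_j$-smooth ones. This is trivial when $s_j=0$. Hence $V_t$ is $M$-smooth, and letting $M\downarrow\Gamma(t,\gamma)$ proves (a). Part (b) is (a) for the dual problem, by (12). ∎

**Corollary 3.7** (explicit constants).

(a) *If $H+\frac K2|\cdot|^2$ is convex and $g$ is $\gamma$-smooth, $\gamma\ge0$, then $V_t$ is $\Phi(Kt,\gamma)$-smooth.*

(b) *If $H-\frac K2|\cdot|^2$ is concave and $g$ is $\delta$-convex, $\delta>0$, then $V_t$ is $1/\Phi(Kt,1/\delta)$-convex.*

*Proof.* For $\gamma>0$, (7) gives $\Gamma(t,\gamma)\le\Phi(Kt,\gamma)$. The case $\gamma=0$ follows by letting $\gamma\downarrow0$. Part (b) follows by duality. ∎

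Both hypotheses on $H$ hold when $\nabla H$ is $K$-Lipschitz. The constant (2) solves $\lambda'=2K\sqrt{1+\lambda^2}$, and $2\sqrt{1+\lambda^2}>f_0(\lambda)$ for all $\lambda\ge0$. So both constants of [7, Theorem 3.6] are strictly improved whenever $Kt>0$.

## 4. Necessity and exactness of the bounds

We first show, without perturbing the problem, that $\omega(\gamma)$ is the best nonnegative initial growth rate.

**Proposition 4.1** (initial rate). *For $\gamma>0$ and $0\le c<\infty$, the following are equivalent:*

(a) *$\omega(\gamma)\le c$;*

(b) *$V_t$ is $\gamma e^{ct/\gamma}$-smooth for all $t>0$ and all $\gamma$-smooth $g$;*

(c) *for each $g(x)=\frac\gamma2|x|^2+q\cdot x$, the function $V_t$ is $(\gamma+ct+o(t))$-smooth as $t\downarrow0$.*

*Proof.* Theorem 3.5 gives (a)⇒(b), and (b)⇒(c) is clear. Assume (c), and take a characteristic issuing from $(\xi,\nabla g(\xi))$. It is Lipschitz near $0$, and $p(t)=\nabla V_t(x(t))$. Uniform smoothness for small $t$, and (10) with $\varphi=0$, give

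$$V_t(\xi)=V_t(x(t))+p(t)\cdot(\xi-x(t))+O(t^2)=g(\xi)+tG(\xi,\nabla g(\xi))+O(t^2).$$

Insert this into $V_t(x+h)+V_t(x-h)-2V_t(x)\le(\gamma+ct+o(t))|h|^2$ and let $t\downarrow0$. We obtain the upper inequality in (6) with constant $c$ and $p=\gamma x+q$. As $q$ is arbitrary, (a) follows. ∎

A bound at one positive time cannot be differentiated in this way. To use such a bound, we need a point at which a large second difference acts for the whole time interval. The next lemma, proved in section 5, supplies one.

**Lemma 4.2** (expanding rest point). *Let $M>0$, $\kappa\ge0$, and $\omega(M)>2\kappa M$. There are a constant perturbation $\widetilde G$ of $G$, a point $(x_0,p_0)$, a unit vector $u$, and $r_0>0$ such that $(0,0)\in\partial\widetilde G(x_0,p_0)$ and*

$$\widetilde G\big(x_0+h,\,p_0+M(u\cdot h)u\big)-\widetilde G(x_0,p_0)\ge\kappa M(u\cdot h)^2\quad\text{whenever }|u\cdot h|\le r_0.\tag{13}$$

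Let $\beta_r$ be the Huber function, defined by $\beta_r(0)=0$ and $\beta_r'(s)=\max\{-r,\min\{s,r\}\}$. Say that $f$ *has curvature $\lambda$ at $(x_0,p_0,u)$* if $f(x_0)$ is finite and, for some $r>0$,

$$f(x_0+h)\ge f(x_0)+p_0\cdot h+\lambda\beta_r(u\cdot h)\quad\text{for all }h.$$

Such an $f$ is not $\lambda'$-smooth for any $\lambda'<\lambda$.

**Lemma 4.3** (growth of curvature). *In the situation of Lemma 4.2, let $g$ have curvature $\lambda$ at $(x_0,p_0,u)$, and let $\lambda e^{2\kappa t}\ge M$. Then the value function $V_t$ for $\widetilde G$ has curvature $M$ at $(x_0,p_0,u)$.*

*Proof.* The constant pair $(x_0,p_0)$ is a characteristic of $\widetilde G$. Let $R$ be its remainder, and let $r_1$ be the radius in the hypothesis on $g$. Set

$$r=\min\{r_0,r_1e^{-\kappa t}\},\qquad\varphi(s,h)=M\beta_r\big(e^{\kappa(s-t)}u\cdot h\big).$$

Then $\varphi(0,h)=Me^{-2\kappa t}\beta_{re^{\kappa t}}(u\cdot h)\le\lambda\beta_{r_1}(u\cdot h)$. Also $\nabla_h\varphi=\sigma u$ and $\partial_s\varphi=\kappa\sigma\,u\cdot h$, where $\sigma$ has the sign of $u\cdot h$ and $|\sigma|\le M\min\{|u\cdot h|,r_0\}$.

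If $\sigma\ne0$, put $\alpha=M(u\cdot h)/\sigma\ge1$. Then $u\cdot(h/\alpha)=\sigma/M$, so (9) and (13) give

$$R(h,\sigma u)\ge\alpha R(h/\alpha,\sigma u)\ge\alpha\kappa\sigma^2/M=\partial_s\varphi.$$

If $\sigma=0$, the required inequality is $R(h,0)\ge0$. Lemma 3.4 completes the proof. ∎

We can now prove the main theorem.

**Theorem 4.4** (exact worst case). *Let $t,\gamma>0$.*

(a) *If $M>\gamma$ and $\omega(M)>\frac Mt\log\frac M\gamma$, then for some constant perturbation and some $\gamma$-smooth quadratic $g$, the function $V_t$ is not $M'$-smooth for any $M'<M$.*

(b) *If $\omega(\gamma)>0$, then*
$$\sup\operatorname{Lip}\nabla V_t=\Gamma(t,\gamma).$$
*The supremum is over all $\gamma$-smooth $g$ and all switched perturbations, with $\operatorname{Lip}\nabla V_t=\infty$ when $V_t$ has no Lipschitz gradient.*

(c) *If $\delta>0$ and $\nu(\delta)>0$, then $\Theta(t,\delta)$ is the largest $\mu\ge0$ such that $V_t$ is $\mu$-convex for all $\delta$-convex $g$ and all switched perturbations.*

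*Proof.* For (a), apply Lemmas 4.2 and 4.3 with $\kappa=\frac1{2t}\log\frac M\gamma$ and $g(x)=p_0\cdot x+\frac\gamma2|x-x_0|^2$. Part (c) is (b) for the dual problem.

If $\omega\equiv\infty$, then (b) follows from (a). Otherwise Theorem 3.6 gives the upper bound. Fix $M'<\Gamma(t,\gamma)$. We construct a value function that is not $M'$-smooth.

*Step 1: a chain of rest points.* By Lemma 2.1(c), we may choose $M$ with $\max\{M',\gamma\}<M<\Gamma(t,\gamma)$. Then $m(M)>0$ and $\int_\gamma^Md\lambda/\omega(\lambda)<t$. Indeed, the integral is zero if $m(M)=\infty$, and otherwise it increases strictly beyond $M$. Upper Riemann sums give a partition $\gamma=\lambda_0<\dots<\lambda_N=M$ and times $t_j$ with

$$t_j>\frac{\log(\lambda_j/\lambda_{j-1})}{m(\lambda_j)},\qquad\sum_{j=1}^Nt_j=t.$$

Apply Lemma 4.2 with $\lambda_j$ in place of $M$ and $\kappa=\frac1{2t_j}\log(\lambda_j/\lambda_{j-1})$. This yields a perturbed semigroup $S^j$ and a triple $(x_j,p_j,u_j)$. By Lemma 4.3, $S^j_{t_j}$ raises curvature $\lambda_{j-1}$ at this triple to $\lambda_j$.

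*Step 2: connecting the triples.* For $j<N$, choose a skew matrix $A$ such that $O=e^{-A}$ is a planar rotation through an angle at most $\pi/2$ with $Ou_j=\pm u_{j+1}$, and $\|A\|$ equals that angle. Take $A=0$ if the two vectors are parallel. The time-one map of

$$\dot x=-Ax-b,\qquad\dot p=-Ap+a\tag{14}$$

has the form $(x,p)\mapsto(Ox+c,Op+d)$. Since $\int_0^1e^{-sA}ds$ is invertible, we can choose $a,b$ so that it sends $(x_j,p_j)$ to $(x_{j+1},p_{j+1})$. The operator

$$(W_jf)(x)=f(O^\top(x-c))+d\cdot x$$

preserves smoothness constants and carries curvature from the $j$th triple to the next. Let $g(x)=p_1\cdot x+\frac\gamma2|x-x_1|^2$. Then

$$F=S^N_{t_N}W_{N-1}\cdots W_1S^1_{t_1}g$$

has curvature $M$, so it is not $M'$-smooth.

*Step 3: realization by a switched perturbation.* Replace each $W_j$ by a phase of duration $\varepsilon$ with the constant perturbation $(a,b,A)/\varepsilon$, and shorten $t_1$ by $(N-1)\varepsilon$. The result $F_\varepsilon$ is the value function at time $t$ of a switched perturbation. By Theorem 3.6, all intermediate functions are $\Gamma(t,\gamma)$-smooth. We show, phase by phase, that their gradients converge pointwise to those of Step 2 as $\varepsilon\downarrow0$.

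For the phases $S^j$ we use [7, Theorem 4.6] with a fixed Lagrangian: if $f_i$ epi-converge to $f$ and $s_i\to s$, then $S_{s_i}f_i$ epi-converge to $S_sf$. For finite convex functions, epi-convergence is pointwise convergence [11, Theorem 7.17]. For our uniformly smooth functions, this is equivalent, up to additive constants, to pointwise convergence of gradients [10, Theorem 25.7].

Consider a short phase with input $f_\varepsilon$ and output $\tilde f_\varepsilon$, where $\nabla f_\varepsilon\to\nabla f$. After time is rescaled to $[0,1]$, its characteristics solve (14) up to a term that is $O(\varepsilon)$ on bounded sets. By Gronwall's inequality, for small $\varepsilon$ a characteristic from $(x,\nabla f_\varepsilon(x))$ exists throughout the phase, and its endpoint tends to $(Ox+c,O\nabla f(x)+d)$. That endpoint lies on the graph of $\nabla\tilde f_\varepsilon$. These gradients share a Lipschitz constant, so

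$$\nabla\tilde f_\varepsilon(Ox+c)\to O\nabla f(x)+d=\nabla(W_jf)(Ox+c).$$

Thus $\nabla F_\varepsilon\to\nabla F$ pointwise, and $F_\varepsilon$ is not $M'$-smooth for small $\varepsilon$. ∎

**Corollary 4.5** (criterion for propagation). *The following are equivalent:*

(a) *$\omega(\lambda)<\infty$ for some $\lambda>0$;*

(b) *for all $t,\gamma>0$ there is $M$ such that $V_t$ is $M$-smooth for every $\gamma$-smooth $g$ and every switched perturbation;*

(c) *for some $t,\gamma>0$ there is $M$ such that $V_t$ is $M$-smooth for every $\gamma$-smooth $g$ and every constant perturbation.*

*For fixed $\gamma$, one $M$ serves for all $t$ if and only if $\omega$ vanishes somewhere. The same statements hold for strong convexity, with $\nu$ in place of $\omega$.*

*Proof.* Theorem 3.6 gives (a)⇒(b), and (b)⇒(c) is trivial. Under (c), Theorem 4.4(a) gives

$$\omega(\lambda)\le\frac\lambda t\log\frac\lambda\gamma\qquad\text{for all }\lambda>\max\{M,\gamma\}.$$

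This proves (a), and it gives $\omega(\lambda)=0$ if $M$ serves for all $t$. Conversely, $\omega(\lambda)=0$ gives $\Gamma(t,\gamma)\le\max\{\gamma,\lambda\}$. The last sentence follows by duality. ∎

*Example 4.6* (the role of the perturbations). Let $n=1$ and $H(x,y)=y-|x|$, so that $\omega\equiv\infty$. Here $V_t(\xi)=g(\xi+t)+\int_0^t|\xi+s|\,ds$ is $(\gamma+2)$-smooth for every $\gamma$-smooth $g$, because the drift carries each arc across the kink. The perturbation $b=-1$ removes the drift and gives $V_t=g+t|\cdot|$.

We return to the time-independent Hamiltonians of [7, Theorem 3.6].

**Theorem 4.7** (sharpness of the explicit constants). *Let $K,t>0$ and $\gamma\ge0$, and suppose that $n\ge2$ or $\gamma\ge1$. The supremum of $\operatorname{Lip}\nabla V_t$, over all concave-convex $H$ with $K$-Lipschitz gradient and all $\gamma$-smooth $g$, equals $\Phi(Kt,\gamma)$. Likewise, the constant in Corollary 3.7*(b) *is best possible in this class if $n\ge2$ or $\delta\le1$.*

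*Proof.* By Corollary 3.7, duality, and rescaling of time, it suffices to prove the lower bound for the supremum when $K=1$. Take $g(x)=\frac\gamma2x_1^2$, where subscripts now denote coordinates. For $\gamma\ge1$, the example $H=x\cdot y$ of [7] gives $V_t(\xi)=g(e^t\xi)$ and attains the bound.

Now let $n\ge2$. We use $x_2$ as a clock. For $z=(x_1,p_1)$, put

$$q(\vartheta,z)=\tfrac12(x_1^2-p_1^2)\cos2\vartheta+x_1p_1\sin2\vartheta.$$

Its Hessian in $z$ has norm $1$, and it is convex-concave in $z$ for $\vartheta\in[0,\pi/4]$. Fix $\eta>0$. Choose a smooth $\theta:\mathbb R\to[0,\pi/4]$, with bounded derivatives, that is within $\eta$ of

$$\theta_*(s)=\min\{\arctan\Phi(s,\gamma),\pi/4\}$$

on $[0,t]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$\vartheta(x_2,z)=\chi(\varepsilon\log|z|)\,\theta(x_2/N),\qquad F(x_2,z)=q(\vartheta(x_2,z),z),$$

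where the cutoff equals $1$ at $z=0$.

The Hessian of $F$ differs from the one computed with $\vartheta$ frozen by at most

$$C\big(|z||\nabla\vartheta|+|z|^2|\nabla\vartheta|^2+|z|^2\|\nabla^2\vartheta\|\big),$$

with an absolute constant $C$. The terms involving only $z$-derivatives are $O(\varepsilon)$. For fixed $\varepsilon$ the others are $O(1/N)$, since $z$ is bounded on the support of $\vartheta$. Choose $\varepsilon$ and then $N$ so that the difference is at most $\eta$ everywhere. Then

$$G(x,p)=\frac{F(x_2,z)+\frac\eta2(x_1^2+x_2^2-p_1^2)}{1+2\eta}-Np_2$$

is convex-concave and has a $1$-Lipschitz gradient.

Consider the characteristics that start on $\operatorname{gph}\nabla g$ at $x=0$ and at $x=(r,0,\dots,0)$. Both have $x_2(s)=Ns$, and the first has $z\equiv0$. For small $r>0$, the second stays in $|z|\le1$, where $z$ obeys a linear system. Its slope $\lambda=p_1/x_1$ solves

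$$(1+2\eta)\lambda'=(\cos2\theta+\eta)(1-\lambda^2)+2\lambda\sin2\theta,\qquad\lambda(0)=\gamma.$$

With $\eta=0$, $\theta=\theta_*$, and $\lambda=\Phi(\cdot,\gamma)$, the right side equals $f_0(\lambda)$. So $\Phi(\cdot,\gamma)$ solves the limiting equation. By continuous dependence, for small $\eta$ the slope is finite on $[0,t]$, so $x_1(t)\neq0$, and $\lambda(t)\to\Phi(t,\gamma)$ as $\eta\downarrow0$.

At time $t$ the two states differ only by $x_1(t)$ in the first coordinate. The first components of $\nabla V_t$ at these states differ by $\lambda(t)x_1(t)$. Hence $\operatorname{Lip}\nabla V_t\ge\lambda(t)$. ∎

## 5. Saddle function tools

We use two results of Rockafellar [10]. First, a finite saddle function on a product of relatively open convex sets is continuous there (Theorem 35.1). Second, the directional derivatives of $G$ exist and split (Theorem 35.6): with $X=\partial_xG(x,p)$ and $Y=\partial_pG(x,p)$,

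$$G'(x,p;h,k)=\max_{\xi\in X}\xi\cdot h+\min_{v\in Y}v\cdot k.\tag{15}$$

*Proof (Lemma 3.3).* Fix $(x,p)$. For any $h_0$ and $\varepsilon>0$, the function

$$h\mapsto\varepsilon^{-1}\big[G(x+\varepsilon(h_0+h),p+\varepsilon\lambda h)-G(x,p)\big]+\varepsilon\kappa\lambda|h|^2$$

is convex, by (6). Its limit as $\varepsilon\downarrow0$, namely $\max_X\xi\cdot(h_0+h)+\lambda\min_Yv\cdot h$, is then convex too. Choose $h_0$ where the support function of $X$ is differentiable, and take the directional derivative at $h=0$. It follows that $\min_Yv\cdot h$ is convex in $h$, so $Y$ is a single point $v$.

By (15), for each $\xi\in X$ the vector $\xi+\lambda v$ is now a subgradient at $0$ of the convex function $h\mapsto G(x+h,p+\lambda h)+\kappa\lambda|h|^2$. This is the assertion for $\sigma=\lambda$. Smaller $\sigma$ follow from (9). ∎

*Proof (Lemma 4.2).* Choose $\bar x,\bar p,\bar h$ for which the middle term of (6), with $\lambda=M$, exceeds $2\kappa M|\bar h|^2$. Put $u=\bar h/|\bar h|$ and $\hat p=\bar p-M(u\cdot\bar x)u$. For $s\in\mathbb R$ and $x'\in u^\perp$, let

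$$F(s,x')=G(su+x',\hat p+Msu)-\kappa Ms^2.$$

By construction, $F(\cdot,x')$ fails to be concave for some $x'$.

*Step 1: a partial conjugate.* For $\sigma\in\mathbb R$ and $q\in u^\perp$, define

$$E(s;\sigma,q)=\sup_{x'\in u^\perp}\{q\cdot x'-G(su+x',\hat p+\sigma u)\}.$$

This function is convex in $(\sigma,q)$. For fixed $(\sigma,q)$, the function $-E$ is a partial infimum of a finite convex function. So it is convex in $s$, and either finite on $\mathbb R$ or identically $-\infty$. Hence the convex set $\mathcal D=\{(\sigma,q)\mid E(s;\sigma,q)<\infty\}$ does not depend on $s$, and $E$ is continuous on $\mathbb R\times\operatorname{ri}\mathcal D$.

Each section $\mathcal D_\sigma$ is the domain of the conjugate of a finite convex function, so it is nonempty. By [10, Theorem 6.8], $(\sigma,q)\in\operatorname{ri}\mathcal D$ exactly when $q\in\operatorname{ri}\mathcal D_\sigma$. For such $q$ the supremum defining $E$ is attained [10, Theorems 23.4 and 23.5].

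On the convex set $\mathcal C=\{(s,q)\mid(Ms,q)\in\operatorname{ri}\mathcal D\}$, consider the continuous function

$$\Psi(s,q)=E(s;Ms,q)+\kappa Ms^2.$$

Biconjugation and [10, Corollary 12.2.2] give

$$F(s,x')=\sup\{q\cdot x'-\Psi(s,q)\mid(s,q)\in\mathcal C\}.\tag{16}$$

*Step 2: a supporting function.* If $\Psi$ were convex, (16) would make every $F(\cdot,x')$ concave. So $\Psi$ rises above its chord on some segment in $\mathcal C$. The coordinate $s$ is not constant on that segment, because $\Psi(s,\cdot)$ is convex. Let $(s_0,q_0)$ maximize the difference between $\Psi$ and the chord. It is an interior point of the segment. Thus there are $w\in u^\perp$, $\ell\in\mathbb R$, and $r_0>0$ with

$$\Psi(s_0+r,q_0+rw)\le\Psi(s_0,q_0)+\ell r\qquad\text{for }|r|\le r_0.$$

Let $x_0'$ attain the supremum defining $E(s_0;Ms_0,q_0)$. By (16),

$$F(s_0+r,x')\ge(q_0+rw)\cdot x'-\Psi(s_0,q_0)-\ell r$$

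for $|r|\le r_0$ and all $x'\in u^\perp$, with equality at $r=0$, $x'=x_0'$.

Put $x_0=s_0u+x_0'$, $p_0=\hat p+Ms_0u$, and $\zeta=q_0+(w\cdot x_0'-\ell+2\kappa Ms_0)u$. With $r=u\cdot h$, the last inequality reads

$$G(x_0+h,p_0+Mru)-G(x_0,p_0)\ge\zeta\cdot h+r\,w\cdot h+\kappa Mr^2\qquad\text{for }|r|\le r_0.\tag{17}$$

*Step 3: the perturbation.* Pick $v\in\partial_pG(x_0,p_0)$ and set $\xi=\zeta-M(u\cdot v)u$. Take directional derivatives at $h=0$ in (17) and use (15). The support function of $\partial_xG(x_0,p_0)$ is then at least $\xi\cdot h$ for all $h$, so $\xi\in\partial_xG(x_0,p_0)$. Let

$$A=\frac{wu^\top-uw^\top}M,\qquad\widetilde G(x,p)=G(x,p)-\xi\cdot x-v\cdot p+(p-p_0)\cdot A(x-x_0).$$

Up to an additive constant, $\widetilde G$ is a constant perturbation of $G$, and $(0,0)\in\partial\widetilde G(x_0,p_0)$. Its linear terms cancel $\zeta\cdot h$ in (17). Its bilinear term contributes $Mr\,u\cdot Ah=-r\,w\cdot h$. What remains is (13). ∎

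*Proof (Theorem 2.4).* Assume (a), and let $K$ bound the norms of the Hessians of the polynomial pieces. On any line, $G-\frac K2|\cdot|^2$ is continuous and consists of finitely many concave pieces. Since $\partial_xG$ is a singleton, (15) gives $G'(x,p;h,k)+G'(x,p;-h,-k)\le0$. So the slope cannot jump upward at a breakpoint, and $G-\frac K2|\cdot|^2$ is concave. This is (b). Condition (b) is unaffected by affine terms, so Corollary 3.7 gives (c).

It remains to prove the last assertion, which also gives (c)⇒(a). If (a) fails, some $\partial_xG(x_0,p_0)$ contains two points $\xi\pm\varepsilon u$, with $|u|=1$ and $\varepsilon>0$. Choose $v$ minimizing $u\cdot v$ over $\partial_pG(x_0,p_0)$, and subtract $\xi\cdot x+v\cdot p$ from $G$. Then $(x_0,p_0)$ is a constant characteristic, and its remainder satisfies

$$R(h,0)\ge\varepsilon|u\cdot h|,\qquad R(0,\sigma u)=o(\sigma)\ \text{ as }\sigma\downarrow0.\tag{18}$$

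Take $g(x)=p_0\cdot x$, and suppose that $V_t$ is $M$-smooth for some $t,M>0$. For an arc $x_0+h(\cdot)$, let $\Lambda(s)$ be the left side of (11). By (10), the cost of the arc is $V_t(x_0)+p_0\cdot h(t)+\int_0^t\Lambda\,ds$. Since $\nabla V_t(x_0)=p_0$, for each $r>0$ there is an arc with

$$h(t)=ru,\qquad\int_0^t\Lambda\,ds\le Mr^2.$$

We use (11) with three choices of $k$. The choice $k=0$ gives $\Lambda\ge\varepsilon|u\cdot h|$. Hence, for small $r$, there is $\tau\le2Mr/\varepsilon$ with $u\cdot h(t-\tau)=r/2$.

Next, a unit vector $k$ in the direction of $\dot h$ gives $|\dot h|\le\Lambda+C$ as long as $|h|\le1$, with $C$ independent of $r$. Integrating backward from $t$, we get $|h|\le r+Mr^2+C\tau=O(r)$ on $[t-\tau,t]$.

Finally, $k=\sigma u$ with fixed $\sigma>0$, integrated over $[t-\tau,t]$, gives

$$Mr^2\ge\frac{\sigma r}2-\frac{2Mr}\varepsilon\max_{s\in[t-\tau,t]}|R(h(s),\sigma u)|.$$

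Divide by $r$ and let $r\downarrow0$. Then $|R(0,\sigma u)|\ge\varepsilon\sigma/(4M)$ for all $\sigma>0$, which contradicts (18). ∎

## References

[1] O. Alvarez, J.-M. Lasry, and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl., 76 (1997), pp. 265–288.

[2] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer-Verlag, Berlin, 1984.

[3] M. Bansil and A. R. Mészáros, *On classical solutions and canonical transformations for Hamilton–Jacobi–Bellman equations*, arXiv:2403.05412, 2024.

[4] P. Cannarsa, H. Frankowska, and T. Scarinci, *Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control*, SIAM J. Control Optim., 53 (2015), pp. 3642–3672.

[5] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[6] Y. Giga, S. Goto, H. Ishii, and M.-H. Sato, *Comparison principle and convexity preserving properties for singular degenerate parabolic equations on unbounded domains*, Indiana Univ. Math. J., 40 (1991), pp. 443–470.

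[7] R. Goebel, *Convex optimal control problems with smooth Hamiltonians*, SIAM J. Control Optim., 43 (2005), pp. 1787–1811.

[8] D. Lin and Q. Liu, *Convexity preservation for first-order nonlinear evolution equations with Neumann-type boundary conditions*, arXiv:2610.11509, 2026.

[9] P.-L. Lions and M. Musiela, *Convexity of solutions of parabolic equations*, C. R. Math. Acad. Sci. Paris, 342 (2006), pp. 915–921.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[12] R. T. Rockafellar and P. R. Wolenski, *Convexity in Hamilton–Jacobi theory*, I: *Dynamics and duality*, SIAM J. Control Optim., 39 (2000), pp. 1323–1350.
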